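\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\act}{\mathfrak a}
\newcommand{\ep}{\varepsilon}
\newcommand{\tphi}{\tilde\varphi}
\newcommand{\tpsi}{\tilde\psi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bfseries Lorentzian optimal transport between H\"older densities\\ stays away from the light cone}
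\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Kantorovich potentials for the Lorentzian cost $-d^p$, $0<p\le1$, can jump, and an optimal coupling can touch the light cone even if some other coupling does not. We show that neither happens for positive densities that are H\"older continuous with exponent $p/(2-p)$, and that this exponent is sharp. For such densities, a potential exists if and only if some coupling is uniformly timelike. In that case every optimal coupling is uniformly timelike, every potential is semiconvex near the whole support, and the measures are $p$-separated in the sense of McCann. This holds between arbitrary compact Cauchy slices of a conformally stationary spacetime, and between nearby compact Cauchy slices of any spacetime. It also holds for measures filling time slabs, under the same conditions if $p=1$ and in generalized Robertson--Walker spacetimes for all $p$. The proof rests on an exponential gradient estimate for weak potentials that needs no Ma--Trudinger--Wang condition.
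\end{abstract}

\tableofcontents

\section{Introduction}

For the squared distance on a compact Riemannian manifold, Kantorovich potentials exist and are Lipschitz and semiconvex at every point \cite{McCann1}. The two measures play no role in this. A potential is a supremum of functions built from the cost, and it inherits their bounds.

On a spacetime the cost is infinite outside the light cone and has infinite slope on it. A potential therefore inherits such bounds only if the optimal coupling keeps a positive distance from the cone. The issue is already present in the first instance of the problem, Brenier's relativistic heat cost \cite{Brenier}. For that cost and its relatives, McCann and Puel \cite{MP}, Bertrand and Puel \cite{BP}, Bertrand, Pratelli and Puel \cite{BPP}, and Louet, Pratelli and Zeisler \cite{LPZ} gave conditions under which no mass moves at exactly the speed of light. On globally hyperbolic spacetimes, Kell and Suhr \cite{KS} proved a result of the same kind, and they constructed potentials when one support is connected and some coupling is uniformly timelike. Metsch \cite{Metsch} then showed that potentials are locally semiconvex on an open set of full measure, provided the source is absolutely continuous, the supports are disjoint and the target has causally compact support.

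These regularity statements hold almost everywhere, and at that level of generality the exceptional set is really there. The support of the optimal coupling can meet the light cone although a uniformly timelike coupling exists (\cite[Section 3.2]{KS}, \cite[Example 5.1]{Metsch}), and a potential can be discontinuous \cite[Example 3.2]{Metsch}.

In this paper we show that regularity of the densities removes the exceptional set, and we find the exact H\"older exponent that is needed.

\subsection{Setting and results}\label{setting}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n+1\ge2$. We assume that $M=I\times N$, where $I$ is an open interval, $N$ is closed and connected, each slice $\Sigma_t=\{t\}\times N$ is a spacelike Cauchy hypersurface, and $t$ increases to the future. Let $d$ be the Lorentzian distance, and let $J^+$ and $I^+$ be the causal and chronological relations. For $0<p\le1$ put
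\[
 c(x,y):=\begin{cases}-d(x,y)^p,&(x,y)\in J^+,\\ +\infty,&\text{otherwise,}\end{cases}
 \qquad\qquad \alpha:=\frac p{2-p}\in(0,1].
\]

Fix a Riemannian metric $h$ on $N$, with distance $\dist$ and volume $\vol$. Let $\Omega\subseteq N$ be a \emph{convex domain}: a nonempty set which is the closure of its interior, has negligible boundary, and contains every minimizing geodesic between two of its points. The main example is $\Omega=N$. Let $T_0,T_1\subseteq I$ be compact intervals with $\max T_0<\min T_1$. Each may be a single point. Let $\lambda_i$ be Lebesgue measure on $T_i$, or the Dirac measure if $T_i$ is a point. We consider probability measures
\[
 \mu=\rho_0\,\lambda_0\otimes\vol\ \text{ on } X:=T_0\times\Omega,\qquad
 \nu=\rho_1\,\lambda_1\otimes\vol\ \text{ on } Y:=T_1\times\Omega,
\]
whose densities are positive Borel functions with
\begin{equation}\label{holder}
 |\log\rho_i(t,z)-\log\rho_i(t,z')|\le L\dist(z,z')^\alpha\qquad(t\in T_i,\ z,z'\in\Omega).
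\end{equation}
No regularity in time is required. This covers both transport between two instants, as in \cite{Brenier}, and transport between absolutely continuous measures on spacetime, as in \cite{McCann2,Metsch}.

The pair $(\mu,\nu)$ is \emph{strictly timelike} if it has a coupling whose support lies in $I^+$. It is \emph{$p$-separated} \cite{McCann2} if there are lower semicontinuous $u:X\to\R\cup\{\infty\}$ and $v:Y\to\R\cup\{\infty\}$ with $u(x)+v(y)\ge-c(x,y)/p$, such that the set where equality holds lies in $I^+$ and contains the support of a coupling. For potentials we use the weak notion of \cite{Metsch}: a \emph{$\pi$-solution} is a $c$-convex function whose $c$-subdifferential carries the coupling $\pi$ (Definition \ref{defsol}).

Our geometric hypothesis concerns light rays only. Let $\mathcal N$ be the space of affinely parametrized, inextendible, future-directed null geodesics, modulo shifts of the parameter. For each $t$, the map $\gamma\mapsto g(\dot\gamma,\cdot)|_{T\Sigma_t}$ identifies $\mathcal N$ with $T^*\Sigma_t\setminus0$.

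\begin{definition}[Convex energy]
A \emph{convex energy over $T\subseteq I$} is a smooth function $E:\mathcal N\to(0,\infty)$, homogeneous of degree one, such that for every $t\in T$ the function $E^2$ has positive definite Hessian on the fibres of $T^*\Sigma_t\setminus0$.
\end{definition}

\begin{example}\label{energies}
\begin{enumerate}[(a)]
\item \emph{Conformally stationary spacetimes.} If $Z$ is a future timelike conformal Killing field, then $E=-g(\dot\gamma,Z)$ is constant along null geodesics. On any spacelike slice it is a Randers norm, so it is a convex energy over $I$.
\item \emph{Arbitrary spacetimes, short times.} Let $E$ be the norm of the induced metric on $T^*\Sigma_{t_0}$. The identifications above depend smoothly on $t$, so $E$ is a convex energy over a neighbourhood of $t_0$.
\item \emph{Dimension $1+1$.} Every smooth positive homogeneous $E$ is a convex energy over $I$.
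\end{enumerate}
\end{example}

\begin{theorem}[Uniform timelikeness and semiconvexity]\label{main}
Let $\mu,\nu$ satisfy \eqref{holder} and admit a causal coupling. Assume one of the following:
\begin{enumerate}[(A)]
\item $T_0$ and $T_1$ are points, $\Omega=N$, and there is a convex energy over $T_0\cup T_1$;
\item $p=1$, $\Omega=N$, and there is a convex energy over $T_0\cup T_1$;
\item $g=-dt^2+f(t)^2h$ for a smooth positive function $f$.
\end{enumerate}
Then, for every optimal coupling $\pi$, the following are equivalent:
\begin{enumerate}[(i)]
\item $(\mu,\nu)$ is strictly timelike;
\item there is a $\pi$-solution;
\item $\supp\pi\subseteq I^+$;
\item $(\mu,\nu)$ is $p$-separated.
\end{enumerate}
If they hold, every $\pi$-solution $\varphi$ is finite and locally semiconvex on an open neighbourhood of $\supp\mu$ in $M$, and
\begin{equation}\label{quant}
 d(x,y)\ge\exp\big(-C(1+\osc_X\varphi)\big)\qquad\text{for all }(x,y)\in\supp\pi.
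\end{equation}
The constant $C$ depends only on $p$, $L$ and the geometric data.
\end{theorem}

The implication (i)$\Rightarrow$(ii) is due to Kell and Suhr \cite[Theorem 2.8]{KS}. The heart of the theorem is (ii)$\Rightarrow$(iii). In particular, for these densities their sufficient condition for the existence of potentials is also necessary.

\begin{theorem}[Sharpness of the exponent]\label{sharp}
Let $0<p\le1$, $0<\beta<\alpha$ and $n\ge1$. On the product of $(\R,-dt^2)$ with a flat $n$-torus $N=\Omega$ there is a strictly timelike pair with positive $C^{0,\beta}$ densities and an optimal coupling $\pi$ that has a discontinuous $\pi$-solution and satisfies $\supp\pi\not\subseteq I^+$. One can take $T_0,T_1$ to be both points or both nondegenerate intervals.
\end{theorem}

The exponential form of \eqref{quant} is optimal too (Remark \ref{expsharp}). For Brenier's cost, Theorem \ref{main} takes the following form.

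\begin{corollary}[The relativistic heat cost]\label{heat}
Let $\rho_0\ne\rho_1$ be positive Lipschitz probability densities on a convex body in $\R^n$ or on a closed connected Riemannian manifold. Let $\tau_*$ be their $\infty$-Wasserstein distance. Consider the cost $1-\sqrt{1-\dist^2/\tau^2}$, set equal to $+\infty$ where $\dist>\tau$. If $\tau>\tau_*$, then $\dist\le\tau'$ on the support of the optimal plan for some $\tau'<\tau$, and the potentials are Lipschitz and semiconvex. If $\tau=\tau_*$, there is no potential, even in the weak sense.
\end{corollary}

We do not know whether Theorem \ref{main} remains true without a convex energy. For slabs and $p<1$ we prove it only in case (C).

\subsection{Relevance of uniform timelikeness}

McCann introduced $p$-separation in his characterization of the strong energy condition \cite{McCann2}. It gives him strong duality, semiconvex potentials and the Jacobian equation. It is also the standing hypothesis in the recent work of Ketterer, Metsch, Ohanyan and Zanardini \cite{KMOZ} on transport between spacelike submanifolds. However, it is a condition on the solution of the transport problem. Apart from the case $\supp\mu\times\supp\nu\subseteq I^+$, where the causal constraint is never active, it is hard to read off from the measures. Theorem \ref{main} reduces it to a causal condition, which can be checked by exhibiting one coupling.

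Semiconvexity is a natural place to stop. The relativistic heat cost violates the Ma--Trudinger--Wang condition, and its potentials can be singular even for smooth data; see Wu \cite{Wu}.

\subsection{Method and difficulties}

The exponent can be seen between two slices of the Minkowski plane at unit time distance. If the optimal map is $z\mapsto z+V(z)$, then $\varphi'$ is comparable to $(1-V)^{p/2-1}$ where $V$ is close to $1$. Suppose that $V(0)=1$. For $C^{0,\alpha}$ densities, $1-V(z)\le C|z|^{1+\alpha}$. Since $(1+\alpha)(1-p/2)=1$, this gives $\varphi'\ge1/(C|z|)$, which is impossible for a bounded potential.

In higher dimensions the optimal map is not known to be continuous, so this argument is unavailable, and one cannot differentiate the Monge--Amp\`ere equation. Instead we take sup-convolutions $\tphi,\tpsi$ of both potentials, with a kernel that behaves like $k\log(1+\dist/\ep)$. A convex energy lets us choose the kernel so that the convolution commutes exactly with the $c$-transform. Duality then gives
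\[
 \nu(\tpsi>\psi)\le\mu(\tphi>\varphi).
\]
On the other hand, the concavity of the logarithm produces a gain in a Jacobian. For small $k$ this gain beats the oscillation of the densities, and it gives the opposite strict inequality unless both sets are negligible. Hence $\tphi=\varphi$, which is a Lipschitz bound. We only compute Jacobians of short maps within a slice, so cut and conjugate points of the spacetime cause no difficulty.

Several ingredients have known ancestors. Comparison with a concave modulus is the two-point method of Kruzhkov and Ishii--Lions; see \cite{IL,AC}. The resulting bound has the form of the gradient estimate for minimal graphs \cite{BDM}, which Korevaar \cite{Korevaar} proved by comparing a graph with a deformation of itself. Translation invariance and convex functions of the momentum have been used to estimate Kantorovich potentials in \cite{DMSV,Caillet,CS}. Our commutation lemma is a version of the fact that commuting convex Hamiltonians have commuting Lax--Oleinik semigroups \cite{BT,Zav}.

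\subsection{Plan of the paper}

Section \ref{prelim} collects facts about the cost and about $\pi$-solutions. Section \ref{counter} proves Theorem \ref{sharp}. Section \ref{gradient} proves the gradient estimate. Theorem \ref{main} and Corollary \ref{heat} follow in Section \ref{final}.

\section{Preliminaries and notation}\label{prelim}

We keep the setting of Subsection \ref{setting} and assume (A), (B) or (C). The signature is $(-,+,\dots,+)$. We call $\Sigma_t$ an \emph{initial} slice if $t\in T_0$ and a \emph{final} slice if $t\in T_1$. Let $C_0$ be the maximum of $d^p$ between initial and final slices.

Unless stated otherwise, functions are differentiated along slices, in a fixed finite atlas of $N$. The letter $C\ge1$ and the symbol $O(\cdot)$ refer to constants that depend only on $g,h,T_0,T_1,p,L$ and the convex energy.

We use the standard facts that $d$ is continuous, that $J^+$ is closed, and that causally related points are joined by a maximizing geodesic. Moreover $c$ is locally Lipschitz and locally semiconcave on $I^+$ \cite[Section 3]{McCann2}. Every point of $X$ has a point of $Y$ in its chronological future, and every point of $Y$ has a point of $X$ in its chronological past.

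\subsection{The cost near the light cone}

For $t\in T_0$ and $t'\in T_1$, let $\G^{t,t'}$ be the set of causal geodesics $\gamma:[0,1]\to M$ from $\Sigma_t$ to $\Sigma_{t'}$, maximizing or not. The initial direction identifies it with a closed ball bundle over $\Sigma_t$, smoothly in $(t,t')$. In particular the union $\G$ of these sets is compact. Put
\[
 \sigma:=-g(\dot\gamma,\dot\gamma),\qquad
 \hat P:=g(\dot\gamma(0),\cdot)|_{T\Sigma_t},\qquad
 \hat Q:=g(\dot\gamma(1),\cdot)|_{T\Sigma_{t'}}.
\]
The boundary of $\G^{t,t'}$ is $\{\sigma=0\}$, and $d\sigma$, $\hat P$ and $\hat Q$ do not vanish there. For timelike $\gamma$ define
\[
 \act:=-\sigma^{p/2},\qquad P:=p\,\sigma^{p/2-1}\hat P,\qquad Q:=p\,\sigma^{p/2-1}\hat Q.
\]
With $x=\gamma(0)$ and $y=\gamma(1)$ we have $c(x,y)\le\act(\gamma)$, with equality exactly when $\gamma$ is maximizing. The first variation formula and compactness give
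\begin{gather}
 d\act=Q\,dy-P\,dx\quad\text{on the interior of }\G^{t,t'},\label{firstvar}\\
 |P|\le C\sigma^{p/2-1},\qquad \sigma^{p/2-1}\le C(1+|P|),\label{size}
\end{gather}
and \eqref{size} also holds for $Q$.

\begin{lemma}[Support functions]\label{support}
Let $\gamma\in\G$ join $x$ to $y$.
\begin{enumerate}[(a)]
\item If $\gamma$ is timelike, there is a smooth function $b\ge c(\cdot,y)$, defined near $x$ in its slice, with
\[
 b(x)=\act(\gamma),\quad db(x)=-P,\quad \nabla^2b(x)\le C\big(\sigma^{-p/2}P\otimes P+\sigma^{p/2-1}\Id\big).
\]
Locally, $b$ depends smoothly on $\gamma$.
\item If $(x,y)\notin I^+$, there is a smooth function $S$, defined near $x$ in its slice, with $S(x)=0$, $dS(x)\ne0$, and $c(\cdot,y)\le-S^{p/2}$ on $\{S>0\}$. In particular, some smooth curve $(x_r)_{r\ge0}$ in the slice starts at $x$ and satisfies $c(x_r,y)\le-r^{p/2}$ for small $r$. If $x\in X$ and $y\in Y$, it can be taken in $X$.
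\end{enumerate}
The same holds for $c(x,\cdot)$ near $y$, with $db(y)=Q$.
\end{lemma}

\begin{proof}
Fix a small $\theta>0$, independent of $\gamma$, so that $o:=\gamma(\theta)$ lies well inside a convex normal neighbourhood of $x$. Put $S(z):=-g(\exp_z^{-1}o,\exp_z^{-1}o)$. The derivatives of $S$ are bounded uniformly in $\gamma$, and $S(x)=\theta^2\sigma$, $dS(x)=2\theta\hat P$. If $z$ is near $x$ and $S(z)>0$, the reverse triangle inequality gives
\[
 c(z,y)\le b(z):=-\big(\sqrt{S(z)}+(1-\theta)\sqrt\sigma\big)^p.
\]
The chain rule now gives (a), and $\sigma=0$ gives (b). For $x_r$ take a suitably parametrized $h$-geodesic in the direction of the gradient of $S$. In case (C) it follows the projection of $\gamma$ to $N$. This projection is minimizing because $(x,y)\notin I^+$, so it stays in $\Omega$.
\end{proof}

\subsection{$c$-convex functions and $\pi$-solutions}

\begin{definition}[$\pi$-solutions \cite{Metsch}]\label{defsol}
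A function $\varphi:M\to[-\infty,\infty]$ is \emph{$c$-convex} if $\varphi(x)=\sup\{\psi(y)-c(x,y):y\in Y\cap J^+(x)\}$ for some $\psi:Y\to[-\infty,\infty]$. One may then take for $\psi$ the function $\varphi^c(y):=\inf\{\varphi(x)+c(x,y):x\in J^-(y)\}$. The set $\partial_c\varphi$ consists of the pairs at which $\varphi(x)$ and $\varphi^c(y)$ are finite and $\varphi^c(y)-\varphi(x)=c(x,y)$. We call $\varphi$ a \emph{$\pi$-solution} if $\pi$ is concentrated on $\partial_c\varphi$.
\end{definition}

The next lemma is the existence theorem of \cite{KS} in our setting. Since it is stated there for $p=1$, we include a short proof.

\begin{lemma}[Existence]\label{existence}
If $(\mu,\nu)$ is strictly timelike, every optimal coupling $\pi$ has a $\pi$-solution.
\end{lemma}

\begin{proof}
Let $\pi_0$ be a coupling supported in $I^+$, and give $I\times N$ a product distance. There is $r>0$ such that $(x',y)\in I^+$ whenever $(x,y)\in\supp\pi_0$ and $x'\in B_r(x)$. Choose continuous costs $c_j\ge-C_0$ on $X\times Y$ that increase to $c$. Their optimal values converge to that of $c$. Classical duality \cite[Theorem 5.10]{Villani} provides continuous optimal pairs $(\varphi_j,\psi_j)$ that are $c_j$-transforms of each other. We normalize them by $\min_X\varphi_j=0$.

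For $(x,y)\in\supp\pi_0$ we have $\psi_j(y)\le\inf_{X\cap B_r(x)}\varphi_j$. Integration against $\pi_0$ gives
\[
 \int\Big(\varphi_j(x)-\inf_{X\cap B_r(x)}\varphi_j\Big)d\mu(x)\le\int\varphi_j\,d\mu-\int\psi_j\,d\nu\le C_0 .
\]
Cover $X$ by finitely many relatively open sets of diameter less than $r$. If two of them, $U$ and $U'$, intersect, then $\inf_{U'}\varphi_j\le\inf_U\varphi_j+C_0/\mu(U\cap U')$. Since $X$ is connected, all these infima are bounded uniformly in $j$. So $\psi_j$ is uniformly bounded above, and hence so is $\varphi_j$. Also $\varphi_j\ge0$ and $\psi_j\ge-C_0$.

By Mazur's lemma, convex combinations of the tails of the sequence $(\varphi_j,\psi_j)$ converge almost everywhere. Let $\varphi_\infty$ be the upper limit of their first components and $\psi_\infty$ the lower limit of their second components. Then $\psi_\infty(y)-\varphi_\infty(x)\le c(x,y)$ everywhere, and both sides have the same integral against $\pi$. So equality holds $\pi$-a.e., and the $c$-convex function generated by $\psi_\infty$ is a $\pi$-solution.
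\end{proof}

We call $(\varphi,\psi)$ a \emph{normalized pair} for a coupling $\pi$ if $\psi:Y\to\R$ is bounded and upper semicontinuous,
\[
 \varphi(x)=\max_{y\in Y}\big(\psi(y)-c(x,y)\big)\quad\text{on the initial slices,}
\]
and $\psi(y)-\varphi(x)=c(x,y)$ holds $\pi$-a.e. Then $\varphi$ is upper semicontinuous, $\varphi\le\sup\psi+C_0$, and $\varphi\ge\inf\psi$ on $X$.

\begin{lemma}[Normalization]\label{normal}
Every $\pi$-solution $\varphi_0$ is bounded on $X$, and there is a normalized pair for $\pi$ with $\osc\psi\le\osc_X\varphi_0+C_0$.
\end{lemma}

\begin{proof}
The functions $\varphi_0$ and $\psi_0:=\varphi_0^c$ are finite on dense subsets of $X$ and $Y$, and $\psi_0(y)\le\varphi_0(x)$ on $I^+$. Finitely many sets $I^+(x)$ with $\varphi_0(x)$ finite cover $Y$, so $\psi_0$ and $\varphi_0|_X$ are bounded above. Finitely many sets $I^-(y)$ with $\psi_0(y)$ finite cover $X$, so $\varphi_0|_X$ is bounded below.

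Let $\psi$ be the upper semicontinuous envelope of $\max\{\psi_0,\inf_X\varphi_0-C_0\}$. It has the stated oscillation. Define $\varphi$ as above, and let $\varphi^\circ(x)$ be the corresponding supremum over $Y\cap I^+(x)$. Then $\varphi^\circ$ is lower semicontinuous, and $\varphi^\circ\le\varphi_0\le\varphi$ on $X$, because $c$ is continuous on the open set $I^+$.

If $\varphi^\circ(x)<\varphi(x)$, the maximum defining $\varphi(x)$ is attained at a null pair. By Lemma \ref{support}(b), $\varphi^\circ\ge\varphi(x)$ on a subset of the slice that has density $1/2$ at $x$. So $\varphi^\circ$ is not approximately continuous at $x$ along the slice. Hence $\varphi=\varphi_0$ $\mu$-a.e. For $\pi$-a.e.\ $(x,y)$ we conclude that $c(x,y)=\psi_0(y)-\varphi_0(x)\le\psi(y)-\varphi(x)\le c(x,y)$.
\end{proof}

\section{Below the critical exponent -- Counterexamples}\label{counter}

\begin{proof}[Proof of Theorem \ref{sharp}]
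It is enough to treat $n=1$. Further circle factors can be added with uniform measure, since moving along them only increases the cost. We work periodically in the Minkowski plane with coordinates $(t,z)$. For $|V|<1$ put
\[
 \mathsf H(V):=p(1-V^2)^{p/2-1},\quad \mathsf P(V):=V\mathsf H(V),\quad
 \kappa(V):=\frac{\mathsf H'(V)}{\mathsf P'(V)}=\frac{(2-p)V}{1+(1-p)V^2}.
\]
Note that $\kappa$ is smooth up to $V=1$ with $\kappa(1)=1$, and that
\[
 \kappa\mathsf P-\mathsf H=-\frac{p(1-V^2)^{p/2}}{1+(1-p)V^2}
\]
vanishes at $V=1$.

Choose a $\Lambda$-periodic $V_0\in C^{1,\beta}(\R)$ with $|V_0'|\le1/2$, with $V_0(r)=1-|r|^{1+\beta}$ near $0$, and with $|V_0|<1$ outside $\Lambda\mathbb Z$. Since $(1+\beta)(1-p/2)<1$, the function $\Phi(r):=\int_0^r\mathsf P(V_0)$ is finite and continuous on $[0,\Lambda]$. By taking $V_0=-1/2$ on a long interval we arrange that $\Phi(\Lambda)<0$.

For small $\tau\in[0,1)$, the equation $z=r+t\kappa(V_0(r))$ defines a $C^{1,\beta}$ function $r(t,z)$ on $[0,\tau]\times\R$. Put $V(t,z):=V_0(r)$. We may assume $|\partial_zV|\le3/4$. Define
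\[
 \varphi(t,z):=\Phi(r)+t\,(\kappa\mathsf P-\mathsf H)(V_0(r))\qquad(0<r\le\Lambda),
\]
and extend periodically. This function is bounded and lower semicontinuous. It jumps across the null lines $z-t\in\Lambda\mathbb Z$, and away from them
\[
 d\varphi=\mathsf P(V)\,dz-\mathsf H(V)\,dt .
\]
Let $\mu$ be uniform on $[0,\tau]\times\R/\Lambda\mathbb Z$, and put
\[
 \mathsf T(t,z):=(t+1,z+V(t,z)),\qquad\nu:=\mathsf T_\#\mu,\qquad\pi:=(\mathrm{id},\mathsf T)_\#\mu .
\]
Then $\nu$ has a positive $C^{0,\beta}$ density, and $\supp\pi$ contains the null pair $((0,0),(1,1))$. As in \cite[Section 3.2]{KS}, a rotation shows that the pair is strictly timelike: for small $\eta>0$ the map $\mathsf T(t,z-\eta)$ pushes $\mu$ to $\nu$ with speed bounded away from $1$.

We claim that, for $x=(t,z)$ off the jump lines and $y=\mathsf T(x)$, the function $\varphi+c(\cdot,y)$ on $[0,\tau]\times\R$ is minimal at $x$. Let $x'=(t',z')$ be a minimizer. The point $y$ is not on a jump line, because $\mathsf T$ is injective and preserves these lines. So the left edge of $J^-(y)$ meets no jump line. To the left of a jump line $\varphi$ falls with infinite slope, and therefore $x'$ is not on one. The infinite slope of $c$ then gives $x'\in I^-(y)$.

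Put $\Delta:=t+1-t'$, $\sigma:=d(x',y)^2$, $\sigma_1:=1-V(x')^2$ and $P:=\mathsf P(V(x'))$. Since the $z$-derivative vanishes at $x'$, we have
\[
 \Delta^2=\sigma+p^{-2}P^2\sigma^{2-p},\qquad 1=\sigma_1+p^{-2}P^2\sigma_1^{2-p},
\]
and the $t$-derivative at $x'$ equals
\[
 \big(P^2+p^2\sigma^{p-1}\big)^{1/2}-\big(P^2+p^2\sigma_1^{p-1}\big)^{1/2}.
\]
For $p<1$ this has the sign of $1-\Delta=t'-t$, so minimality forces $t'=t$. For $p=1$ we have $\kappa(V)=V$. The line through $x'$ on which $r$ is constant then passes through $y$, and $\varphi+c(\cdot,y)$ is constant on it, so we may again take $t'=t$. Now $\mathsf T(x')=y$, and hence $x'=x$.

Set $\psi(\mathsf T(x)):=\varphi(x)+c(x,\mathsf T(x))$ off the jump lines and $\psi:=-\infty$ on them. By the claim, $\pi$ is optimal, and $\psi$ generates a $\pi$-solution that equals $\varphi$ on $X$ off the jump lines. This $\pi$-solution is discontinuous.
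\end{proof}

\begin{remark}\label{expsharp}
Repeat the construction with $\tau=0$, with $V_0(r+\Lambda/2)=-V_0(r)$, and with $V_0(r)=1-(\eta^2+r^2)^{(1+\alpha)/2}$ near $0$. Keep $|V_0|$ uniformly below $1$ away from $\frac\Lambda2\mathbb Z$. Then $\Phi$ is periodic and there is no jump. As $\eta\to0$, condition \eqref{holder} holds with a fixed $L$, while $\osc\varphi\le C\log(1/\eta)$ and $\min_{\supp\pi}d\le C\eta^{1/2}$. So the exponential in \eqref{quant} is needed.
\end{remark}

\section{The gradient estimate}\label{gradient}

\begin{theorem}[Gradient estimate]\label{grad}
Let $\mu,\nu$ satisfy \eqref{holder}, and let $(\varphi,\psi)$ be a normalized pair for a coupling $\pi$ of $\mu$ and $\nu$. Then, for $\lambda_0$-a.e.\ $t$, the function $\varphi(t,\cdot)$ is Lipschitz on $\Omega$ with constant $C\exp(C\osc\psi)$.
\end{theorem}

The proof is in Subsection \ref{proofgrad}. We first construct the kernel of the sup-convolution.

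\subsection{A kernel that commutes with the cost}

Finsler metrics are smooth off the zero section and strongly convex, but need not be reversible. The dual norm of $F$ is $F^*$. The \emph{momentum} of a curve is the unit covector $\partial_vF(x,\dot x)$. Throughout, a large number $e$ is paired with the small number
\[
 \delta:=e^{-1-\alpha},\qquad\text{so that }e=\delta^{p/2-1}.
\]

\begin{lemma}[Finsler metrics on the slices]\label{finsler}
There are $e_0>0$ and Finsler metrics $F_e$, $e\ge e_0$, on each initial and each final slice, with the following properties.
\begin{enumerate}[(i)]
\item $F_e$ is smooth in $(t,\delta)$ up to $\delta=0$. The metric $eF_e$ increases strictly with $e$, and $\frac e2F_{e/2}\le\frac34eF_e$ for $e\ge2e_0$.
\item Fix $t\in T_0$ and $t'\in T_1$. A timelike $\gamma\in\G^{t,t'}$ satisfies $F_e^*(P)=e$ if and only if $F_e^*(Q)=e$. On the set $\G_e$ of these geodesics, $C^{-1}\delta\le\sigma\le C\delta$.
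\item There is a smooth complete flow $a\mapsto\gamma_a$ on $\G_e$ such that $x_a:=\gamma_a(0)$ and $y_a:=\gamma_a(1)$ move along $F_e$-geodesics with momenta $P(\gamma_a)/e$ and $Q(\gamma_a)/e$. Their speeds are
\[
 1\qquad\text{and}\qquad1+\frac1e\frac d{da}\act(\gamma_a)\ge\frac12 .
\]
The first two derivatives of $a\mapsto\act(\gamma_a)/e$ are $O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In cases (A) and (B), extend the convex energy to a smooth, positive, homogeneous function $E$ of affinely parametrized inextendible causal geodesics. In case (C), put $E:=|\hat P|_h$. This equals $|\hat Q|_h$ by the usual conservation law for warped products. In all cases $E$ is smooth and positive near $\{\sigma=0\}$ in $\G$. Put $H:=p\sigma^{p/2-1}E$. Then
\[
 H^{-1-\alpha}=\sigma\,(pE)^{-1-\alpha}
\]
is a smooth defining function for the boundary of $\G^{t,t'}$. So the level sets $\{H=e\}$ depend smoothly on $\delta$, and they become the boundary at $\delta=0$. On them $\sigma$ is comparable to $\delta$.

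The map $P/H=\hat P/E$ is smooth up to the boundary. It sends the boundary diffeomorphically onto the unit cosphere bundle of a Finsler metric on $\Sigma_t$. Strong convexity is an open condition. For large $e$, therefore, $P/e$ sends $\{H=e\}$ diffeomorphically onto the unit cosphere bundle of a Finsler metric $F_e$, which depends smoothly on $\delta$. In the same way $Q/e$ defines $F_e$ on $\Sigma_{t'}$.

We must check that the metric on one slice does not depend on the other slice. In case (A) there is no choice. In case (B), $H$, $P$ and $Q$ are invariant under affine reparametrization, so it does not matter where the geodesic is cut off. In case (C), $F_e$ is the norm of $h$.

Property (i) follows from $e\,\partial_e\log(eF_e)=1+O(\delta)$. In particular, a covector satisfies $F_e^*(P)=e$ for at most one large $e$. If $P(\gamma)$ satisfies this equation with $e\ge e_0$ and $e_0$ is large enough, then $\sigma$ is small by \eqref{size}. So $H(\gamma)$ is large, and it solves the same equation. Hence $H(\gamma)=e$. The same applies to $Q$, and (ii) follows with $\G_e=\{H=e\}$.

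On $\G_e$, the forms $P\,dx/e$ and $Q\,dy/e$ are the pullbacks of the contact forms of the two cosphere bundles. Their Reeb flows are the two geodesic flows. By \eqref{firstvar} the forms differ by the differential of
\[
 \act/e=-\delta\,(pE)^{\alpha}.
\]
They therefore have the same exterior derivative, and their Reeb fields are proportional. Let $\gamma_a$ be the first Reeb flow. Evaluating the second form on its generator gives the speed of $y_a$. The last display gives the bounds in (iii).
\end{proof}

Let $D_e$ be the distance of $F_e$ within a slice.

\begin{lemma}[Commutation]\label{slide}
Let $x$ lie on an initial slice and $y'$ on a final slice, and let $e\ge e_0$. Then
\begin{equation}\label{commute}
 \min_{x'}\big(eD_e(x,x')+c(x',y')\big)=\min_y\big(c(x,y)+eD_e(y,y')\big),
\end{equation}
where $x'$ ranges over the slice of $x$, and $y$ over the slice of $y'$.

Suppose that $x'\ne x$ attains the first minimum. Then there are a point $y$ attaining the second minimum and maximizing geodesics $\gamma,\gamma'\in\G_e$, from $x$ to $y$ and from $x'$ to $y'$. The flow of Lemma \ref{finsler} carries $\gamma$ to $\gamma'$, and it moves both endpoints along minimizing geodesics. If $x\in X$ and $y'\in Y$, then $x'\in X$ and $y\in Y$.
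\end{lemma}

\begin{proof}
Both minima are finite and attained. Let $x'$ attain the first. If $x'=x$, the choice $y=y'$ shows that the right side of \eqref{commute} is at most the left side.

Let $x'\ne x$. Since $D_e$ is Lipschitz, Lemma \ref{support}(b) shows that $(x',y')\in I^+$. Let $\gamma'$ be a maximizing geodesic from $x'$ to $y'$, and let $b'$ be its support function at $x'$. Take a minimizing $F_e$-geodesic from $x$ to $x'$ and a point $z$ on it just before $x'$. The smooth function $eD_e(z,\cdot)+b'$ has a local minimum at $x'$. So $P(\gamma')/e$ is the momentum of this geodesic at $x'$, and $\gamma'\in\G_e$.

Flow $\gamma'$ backwards for time $D_e(x,x')$. This gives $\gamma\in\G_e$ from $x$ to some point $y$. Let $r$ be the length of the path from $y$ to $y'$ traced by the second endpoint. The formula for its speed gives $er=eD_e(x,x')+\act(\gamma')-\act(\gamma)$. Hence
\begin{equation}\label{chain}
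 c(x,y)+eD_e(y,y')\le\act(\gamma)+er=eD_e(x,x')+c(x',y').
\end{equation}
This proves one inequality in \eqref{commute}. The other follows in the same way, by starting from a minimizer on the right and flowing forwards. So \eqref{chain} is an equality. Thus $y$ is a minimizer, $\gamma$ is maximizing, and $r=D_e(y,y')$.

The last assertion concerns only case (C). There $c$ is, for fixed times, a nondecreasing function of the distance in $N$. The projection of $x'$ must then lie on a minimizing geodesic between the projections of $x$ and $y'$. Otherwise a point of such a geodesic would be closer to $x$ and no farther from $y'$. The same applies to $y$, and $\Omega$ is convex.
\end{proof}

We now combine the metrics $F_e$ into one kernel. Let $K>1$ and $R>0$. Below, $K$ will be a large constant that depends only on the data. \textbf{The constants $C$ and $O(\cdot)$ do not depend on $K$ or $R$}, until $K$ is fixed at the end of the proof. Put
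\[
 k:=K^{-1/(1+\alpha)},\qquad \ell_0:=\min\Big\{K^{-1/\alpha},\frac k{2e_0}\Big\},\qquad \ep:=\ell_0\exp(-1-R/k).
\]
For $x,x'$ in the same initial or final slice define
\[
 \omega(x,x'):=\min_{e_0\le e\le k/\ep}\big(eD_e(x,x')+w(e)\big),\qquad w(e):=k\log\frac k{\ep e}-k+\ep e .
\]
We have $w\ge0$ and $w(k/\ep)=w'(k/\ep)=0$. The kernel $\omega$ is continuous and is Lipschitz on each slice, and
\begin{equation}\label{omegalip}
 0\le\omega(x,x')\le C\ep^{-1}\dist(x,x').
\end{equation}
In case (C) it equals $k\log(1+\dist/\ep)$ at short distances. Let $\U$ be the open set of pairs with $x\ne x'$ and $\omega(x,x')<R$.

\begin{lemma}[Uniform estimates for the kernel]\label{kernel}
If $K$ is large, the following holds on $\U$.
\begin{enumerate}[(i)]
\item The minimizing $e$, called the \emph{level} of $(x,x')$, is unique, and $\omega$ is smooth. With $\ell:=k/e$,
\begin{equation}\label{scales}
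 \ell^\alpha\le1/K,\qquad\delta=K\ell^{1+\alpha},\qquad K\ell^2\le\delta\le\ell .
\end{equation}
\item The covectors $-\omega_x/e$ and $\omega_{x'}/e$ are the initial and final momenta of the unique minimizing $F_e$-geodesic from $x$ to $x'$. Each of $(x,\omega_x)$ and $(x',\omega_{x'})$ determines the pair $(x,x')$, and $x'$ is a smooth function of $(x,\omega_x)$.
\item There is a linear change of coordinates, uniformly bounded together with its inverse, after which $x'-x=s\partial_1$ with $0<s\le4\ell$ and the following holds. The geodesic in (ii) has initial unit velocity $\partial_1+O(s)$, its two momenta are $dz^1+O(s)$, and each of the matrices $\omega_{xx}/e$, $\omega_{x'x'}/e$ and $-\omega_{xx'}/e$ equals
\[
 G+O(1),\qquad G:=\diag\Big(-\frac1\ell,\frac1s,\dots,\frac1s\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be a minimizer. From $w(e)<R$ we get $\ell<\ell_0$. This gives \eqref{scales} and $e>2e_0$. Compare $e$ with $e/2$. Since $w(e/2)\le w(e)+k\log2$, Lemma \ref{finsler}(i) gives $D_e(x,x')\le3\ell$. So $x'$ is well within the injectivity radius of $x$.

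In a chart, the geodesic from $x$ with unit velocity $\vartheta$ has the form $r\mapsto x+r\,\mathcal V(x,\vartheta,r)$, where $\mathcal V$ is smooth and $\mathcal V(x,\vartheta,0)=\vartheta$. Inverting this in polar coordinates shows that
\begin{equation}\label{expansion}
 D_e(x,x+v)=F_e(x,v)+|v|^2\,\mathcal R\big(t,\delta,x,v/|v|,|v|\big),
\end{equation}
with $\mathcal R$ smooth up to $|v|=0$ and $\delta=0$.

Put $\Theta:=eD_e+w$. Since $e\,\partial_e=-(1+\alpha)\delta\,\partial_\delta$, we have $\partial_e(eD_e)=(1+O(\delta))D_e>0$. So the minimum is not at $k/\ep$, and
\begin{equation}\label{critical}
 \partial_e(eD_e)(x,x')=-w'(e)=\ell-\ep .
\end{equation}
Wherever $D_e\le4\ell$ we have
\[
 \Theta_{ee}=\frac k{e^2}+O\Big(\frac{\delta D_e}e\Big)=\frac\ell e\,(1+O(\delta))>0 .
\]
This applies on the whole interval between two minimizers. So the minimizer is unique and nondegenerate, and $\omega$ is smooth. This proves (i).

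Put $v:=x'-x$ and $s:=F_e(x,v)$, and choose $\partial_1:=v/s$. Complete it by a basis of the kernel of $\partial_vF_e(x,\partial_1)$ that is orthonormal for $\partial_v^2F_e(x,\partial_1)$. Then $\partial_vF_e(x,v)=dz^1$ and $\partial_v^2F_e(x,v)=\diag(0,1/s,\dots,1/s)$. By \eqref{expansion}, the first derivatives of $D_e$ in $x$ and $x'$ are $\mp dz^1+O(s)$. Its second derivatives are $\pm\partial_v^2F_e(x,v)+O(1)$, with the minus sign for the mixed one. Moreover $-\Theta_{ex}$ and $\Theta_{ex'}$ equal $dz^1+O(\ell)$. Now (iii) follows from
\[
 \nabla^2\omega=e\nabla^2D_e-\frac{\nabla\Theta_e\otimes\nabla\Theta_e}{\Theta_{ee}},
\]
where $\nabla$ refers to $(x,x')$.

Finally $\nabla\omega=e\nabla D_e$, which is the first statement of (ii). By Lemma \ref{finsler}(i), $(x,\omega_x)$ determines $e$, and hence the geodesic. Along this geodesic, up to length $3\ell$, the left side of \eqref{critical} has derivative $1+O(\delta)$. So $x'$ is determined. The same argument applies to $(x',\omega_{x'})$. Smoothness follows because $\omega_{xx'}$ is invertible by (iii).
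\end{proof}

\subsection{Proof of Theorem \ref{grad}}\label{proofgrad}

\begin{proof}
Take $R:=\osc\psi+C_0$, and extend $\psi$ by $-\infty$ to the final slices.

\medskip\noindent\textbf{Step 1: The two convolutions.}
Define, with maxima over slices,
\[
 \tphi(x):=\max_{x'}\big(\varphi(x')-\omega(x,x')\big),\qquad
 \tpsi(y):=\max_{y'}\big(\psi(y')-\omega(y,y')\big).
\]
These functions are Borel and are Lipschitz on each slice. They satisfy $\tphi\ge\varphi$ and $\tpsi\ge\psi$. Inserting the definitions of $\varphi$ and $\omega$ and using \eqref{commute}, we find $\tphi(x)=\max_y(\tpsi(y)-c(x,y))$. In particular
\begin{equation}\label{admissible}
 \tpsi(y)-\tphi(x)\le c(x,y)
\end{equation}
on all initial and final slices. Put
\[
 A:=\{x\in X:\tphi(x)>\varphi(x)\},\qquad B:=\{y\in Y:\tpsi(y)>\psi(y)\}.
\]
For $\pi$-a.e.\ $(x,y)$, inequality \eqref{admissible} reads $\tpsi(y)-\psi(y)\le\tphi(x)-\varphi(x)$. Hence
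\begin{equation}\label{mass}
 \nu(B)\le\mu(A).
\end{equation}

We will show that $\mu(A)=0$ if $K$ is large enough, independently of $R$. This proves the theorem. Indeed, $A$ is relatively open in each $\{t\}\times\Omega$, so it then misses almost every slice. On such a slice $\varphi(x')-\varphi(x)\le\omega(x,x')$ for $x,x'\in X$, and \eqref{omegalip} gives the Lipschitz constant $C\ell_0^{-1}\exp(1+R/k)$.

\medskip\noindent\textbf{Step 2: The maximizer maps.}
If $x\in A$ and $x'$ is a maximizer for $\tphi(x)$, then $x'\ne x$ and $\omega(x,x')<\varphi(x')-\varphi(x)\le R$. So $(x,x')\in\U$. The set of maximizers is compact, and it is upper semicontinuous in $x$ along a slice. Near $x$, therefore, $\tphi$ has smooth lower support functions with uniform bounds, and it is semiconvex along the slice.

If $\tphi$ is differentiable at $x\in A$, then $d\tphi(x)=-\omega_x(x,x')$. By Lemma \ref{kernel}(ii), the maximizer $x'=:\chi_0(x)$ is unique and is a smooth function of $(x,d\tphi(x))$. Let $A'\subseteq A$ be the set where $\tphi$ is twice differentiable along the slice in the sense of Alexandrov. Then $A\setminus A'$ is negligible in every slice. At points of $A'$ the map $\chi_0$ is differentiable, relative to its domain, and
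\begin{equation}\label{dchi}
 \nabla\chi_0=-\omega_{xx'}^{-1}\big(\nabla^2\tphi+\omega_{xx}\big).
\end{equation}
Define $\chi_1$ and $B'$ in the same way from $\tpsi$ and $B$.

Let $B''$ be the set of points of $B$ at which a smooth function on the slice touches $\tpsi$ from above. At such a point $y$ the semiconvex function $\tpsi$ is differentiable, and $|d\tpsi(z)-d\tpsi(y)|/|z-y|$ stays bounded as $z\to y$. Consequently, in each slice, $A'$ and $B''\supseteq B'$ are countable unions of measurable sets on which $\chi_0$, respectively $\chi_1$, is Lipschitz. So the area formula applies \cite[3.1.8, 3.2.5]{Federer}. All these sets and maps are Borel. Their images are analytic, and hence measurable.

\medskip\noindent\textbf{Step 3: Four points.}
Let $x\in A'$ and $x'=\chi_0(x)$, and let $e$ be the level of $(x,x')$. Let $y'\in Y$ be any point with $\psi(y')-\varphi(x')=c(x',y')$. There is at least one. For every $z$ in the slice,
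\[
 \tphi(x)\ge\psi(y')-c(z,y')-eD_e(x,z)-w(e),
\]
with equality at $z=x'$. So $x'$ attains the first minimum in \eqref{commute}. Lemma \ref{slide} shows that $x'\in X$, and it provides $y\in Y$ and $\gamma,\gamma'\in\G_e$. By \eqref{commute} and \eqref{admissible},
\begin{align*}
 \tpsi(y)\ge\psi(y')-\omega(y,y')&\ge\psi(y')-eD_e(y,y')-w(e)\\
 &=\tphi(x)+c(x,y)\ge\tpsi(y).
\end{align*}
Thus equality holds throughout. Since $\tphi(x)+c(x,y)>\varphi(x)+c(x,y)\ge\psi(y)$, we have $y\in B$. The point $y'$ is a maximizer for $\tpsi(y)$, and $(y,y')$ has the same level $e$.

Let $b$ be the support function of $\gamma$ at $y$, and let $b'$ be that of $\gamma'$ at $x'$. By \eqref{admissible}, $\tphi(x)+b$ touches $\tpsi$ from above at $y$. Hence
\[
 y\in B''\qquad\text{and}\qquad y'=\chi_1(y).
\]
At $x'$, the function $\varphi$ is touched from below by $\psi(y')-b'$ and from above by $\tphi(x)+\omega(x,\cdot)$. So $d\varphi(x')$ exists and equals $\omega_{x'}(x,x')$. By Lemma \ref{kernel}(ii), $\chi_0$ is injective on $A'$.

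\medskip\noindent\textbf{Step 4: Comparing the Jacobians.}
Let $\operatorname{Jac}$ be the absolute Jacobian along slices with respect to $\vol$. On $A'$ and $B'$ respectively, put
\[
 j_i:=\frac{\rho_i\circ\chi_i}{\rho_i}\,\operatorname{Jac}\chi_i\qquad(i=0,1).
\]
\emph{If $K$ is large, then in the situation of Step 3 we have $j_0(x)>0$. If in addition $y\in B'$, then $j_1(y)<j_0(x)$.} This is proved after Step 5.

\medskip\noindent\textbf{Step 5: Conclusion.}
Put $q_0:=1/(j_0\circ\chi_0^{-1})$ on $\chi_0(A')$ and $q_0:=0$ elsewhere. Put
\[
 q_1(y'):=\sup\{1/j_1(y):y\in B',\ j_1(y)>0,\ \chi_1(y)=y'\},
\]
with $\sup\emptyset:=0$. We apply the area formula on each slice and integrate in time. This gives
\[
 \int q_0\,d\mu=\mu(A),\qquad\int q_1\,d\nu\le\nu(B).
\]
It also shows that $\chi_1(B''\setminus B')$ and $\chi_1(B'\cap\{j_1=0\})$ are $\nu$-negligible.

For $\pi$-a.e.\ $(x',y')$, the point $y'$ avoids these two sets and $\psi(y')-\varphi(x')=c(x',y')$. If $x'\in\chi_0(A')$, Steps 3 and 4 then give $q_0(x')<q_1(y')$. Otherwise $q_0(x')=0\le q_1(y')$. If $\mu(A)>0$, then $\chi_0(A')$ has positive $\mu$-measure, and integration against $\pi$ gives $\mu(A)<\nu(B)$. This contradicts \eqref{mass}.

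\medskip\noindent\textbf{Proof of Step 4.}
Use the coordinates of Lemma \ref{kernel}(iii) for $(x,x')$ and for $(y,y')$. Call the corresponding quantities $s_0,G_0$ and $s_1,G_1$. The numbers $e,\ell,\delta$ are common to both pairs. Write vectors as $\zeta=(\zeta_1,\zeta_\perp)$. Whenever second derivatives of $\tpsi$ appear, we assume $y\in B'$. The matrices
\[
 W_0:=\frac{\nabla^2\tphi(x)+\omega_{xx}(x,x')}e,\qquad W_1:=\frac{\nabla^2\tpsi(y)+\omega_{yy}(y,y')}e
\]
are positive semidefinite. Since $G_i^{-1}=O(\ell)$, formulas \eqref{dchi} and \eqref{holder} give
\begin{equation}\label{jac}
 j_i=\big(1+O(\ell^\alpha)\big)\,\ell\,s_i^{n-1}\det W_i .
\end{equation}

Let $\gamma_a$ be the orbit with $\gamma_0=\gamma$, with endpoints $x_a$ and $y_a$. Their initial velocities are
\[
 \xi_0=\partial_1+O(s_0),\qquad\xi_1=(1+O(\delta))\big(\partial_1+O(s_1)\big).
\]
So the bases $(\xi_i,\partial_2,\dots,\partial_n)$ have determinant $1+O(\ell)$. Put $m_i:=W_i(\xi_i,\xi_i)$. We first bound $j_0$ from below by $m_0$ and $j_1$ from above by $m_1$. Then we compare $m_0$ with $m_1$.

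The covectors $P(\gamma')/e$ and $Q(\gamma)/e$ equal $dz^1+O(\ell)$, and $\sigma$ is comparable to $\delta$. Since $\ell^2\le\delta$, Lemma \ref{support}(a) gives
\begin{equation}\label{barrier}
 \frac1e\nabla^2b'(x')(\zeta,\zeta),\ \ \frac1e\nabla^2b(y)(\zeta,\zeta)\ \le\ C\Big(\frac{\zeta_1^2}\delta+|\zeta|^2\Big).
\end{equation}

\smallskip\noindent\emph{(a) A lower bound for $j_0$.}
The function $(z,z')\mapsto\tphi(z)+\omega(z,z')+b'(z')$ is at least $\psi(y')$, with equality at $(x,x')$. Its Hessian there is nonnegative. By Lemma \ref{kernel}(iii) and \eqref{barrier}, there is a constant $C_1\ge1$ such that, for all $\zeta$ and $\zeta'$,
\[
 W_0(\zeta,\zeta)\ge2G_0(\zeta,\zeta')-G_0(\zeta',\zeta')-C_1\Big(\frac{(\zeta_1')^2}\delta+|\zeta|^2+|\zeta'|^2\Big).
\]
Choose $\zeta':=\big(-\frac\delta{C_1\ell}\zeta_1,\zeta_\perp\big)$. Then $|\zeta'|\le|\zeta|$, and $\delta/\ell^2\ge K$ gives
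\[
 W_0(\zeta,\zeta)\ge\frac K{C_1}\zeta_1^2+\frac{|\zeta_\perp|^2}{s_0}-2C_1|\zeta|^2 .
\]
Write $\zeta=r\xi_0+\eta$ with $\eta_1=0$. Then $\zeta_1=r(1+O(s_0))$ and $|\zeta_\perp|^2/s_0\ge|\eta|^2/s_0-C|r||\eta|$. For large $K$ we obtain
\[
 W_0(r\xi_0+\eta,r\xi_0+\eta)\ge r^2+\Big(\frac1{s_0}-C\Big)|\eta|^2 .
\]
So $m_0\ge1$, and in the basis $(\xi_0,\partial_2,\dots,\partial_n)$ the Schur complement of the entry $m_0$ is at least $(1/s_0-C)\Id$. By \eqref{jac},
\begin{equation}\label{lower}
 j_0(x)\ge(1-C\ell^\alpha)\,\ell\,m_0>0 .
\end{equation}

\smallskip\noindent\emph{(b) An upper bound for $j_1$.}
We have $\nabla^2\tpsi(y)\le\nabla^2b(y)$. So \eqref{barrier} gives $W_1(\partial_i,\partial_i)\le1/s_1+C$ for $i\ge2$. Hadamard's inequality in the basis $(\xi_1,\partial_2,\dots,\partial_n)$, together with \eqref{jac}, gives
\begin{equation}\label{upper}
 j_1(y)\le(1+C\ell^\alpha)\,\ell\,m_1 .
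\end{equation}

\smallskip\noindent\emph{(c) The gain along the orbit.}
Put
\[
 U_0(a):=\frac{\tphi(x_a)}e-a,\qquad U_1(a):=\frac{\tpsi(y_a)-\act(\gamma_a)}e-a .
\]
By Step 3, $U_0(0)=U_1(0)$. Since $d\tphi(x)=P(\gamma)$ and $d\tpsi(y)=Q(\gamma)$, Lemma \ref{finsler}(iii) shows that both first derivatives vanish at $0$. Thus $U_i(a)=U_i(0)+\frac12u_ia^2+o(a^2)$ for some numbers $u_i$. The same lemma shows that $\ddot x_a$, $\ddot y_a$ and the second derivative of $\act(\gamma_a)/e$ are bounded. Also $G_i(\xi_i,\xi_i)=-1/\ell+O(1)$. Therefore
\begin{equation}\label{mu}
 m_i=u_i-\frac1\ell+O(1)\qquad(i=0,1).
\end{equation}
In particular $u_0\ge m_0+1/(2\ell)$ for large $K$.

Let $b_{a'}$ be the support function of $\gamma_{a'}$ at $x_{a'}$. The function $(a,a')\mapsto b_{a'}(x_a)$ is smooth near $(0,0)$. On the diagonal it equals $\act(\gamma_{a'})$, and its $a$-derivative there is $-e$. By Lemma \ref{support}(a), its second $a$-derivative at $(0,0)$ is at most $Ce/\delta$. So there is a constant $C_2\ge1$ such that, near $(0,0)$,
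\[
 c(x_a,y_{a'})\le\act(\gamma_{a'})-e(a-a')+\frac{C_2e}\delta(a-a')^2 .
\]
With \eqref{admissible} this becomes $U_1(a')\le U_0(a)+C_2(a-a')^2/\delta$. Set $a=(1-\theta)a'$ and let $a'\to0$. We get
\[
 u_1\le(1-\theta)^2u_0+\frac{2C_2\theta^2}\delta .
\]
Choose
\[
 \theta:=\frac\delta{4C_2\ell}=\frac{K\ell^\alpha}{4C_2}\le\frac14 .
\]
Then $2C_2\theta^2/\delta=\theta/(2\ell)\le\theta u_0$, and hence $u_0-u_1\ge\theta u_0/2$. By \eqref{scales}, $\theta u_0\ge K/(8C_2)$. For large $K$ this absorbs the errors in \eqref{mu}, so $m_0-m_1\ge\theta u_0/4\ge\theta m_0/4$.

Combining this with \eqref{lower} and \eqref{upper}, we find
\[
 \frac{j_1(y)}{j_0(x)}\le\frac{1+C\ell^\alpha}{1-C\ell^\alpha}\Big(1-\frac{K\ell^\alpha}{16C_2}\Big).
\]
Here $C$ and $C_2$ do not depend on $K$ or $R$, and $\ell^\alpha\le1/K$. So the right side is less than $1$ once $K$ is large. This proves Step 4, and with it the theorem.
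\end{proof}

\section{Proof of Theorem \ref{main} and Corollary \ref{heat}}\label{final}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{existence} gives (i)$\Rightarrow$(ii). Each of (iii) and (iv) trivially implies (i). It remains to fix a $\pi$-solution $\varphi_0$ and to prove (iii), \eqref{quant}, (iv) and the semiconvexity of $\varphi_0$.

\smallskip\noindent\emph{Uniform timelikeness.}
Let $(\varphi,\psi)$ be the pair from Lemma \ref{normal}. By Theorem \ref{grad}, $\varphi$ is Lipschitz on almost every $\{t\}\times\Omega$, with constant $L':=C\exp(C\osc_X\varphi_0)$. For $\pi$-a.e.\ $(x,y)$, the point $x$ lies in the relative interior of such a set and minimizes $\varphi+c(\cdot,y)$. By Lemma \ref{support}(b), $(x,y)\in I^+$. By Lemma \ref{support}(a), a maximizing geodesic from $x$ to $y$ has $|P|\le CL'$. Now \eqref{size} gives
\[
 d(x,y)^{p-2}\le C(1+L').
\]
Since $d$ is continuous, \eqref{quant} holds on all of $\supp\pi$. In particular (iii) holds.

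\smallskip\noindent\emph{Separation.}
Put $\psi_0:=\varphi_0^c$. The set $\Gamma:=\partial_c\varphi_0\cap\supp\pi$ is dense in $\supp\pi$, so its projections are dense in $X$ and $Y$. For $(x,y)\in\Gamma$, $x_1\in X$ and $y_1\in Y$ we have
\begin{equation}\label{two}
\begin{aligned}
 \varphi_0(x_1)&\ge\varphi_0(x)+c(x,y)-c(x_1,y),\\
 \psi_0(y_1)&\le\psi_0(y)+c(x,y_1)-c(x,y).
\end{aligned}
\end{equation}
The cost is Lipschitz near the compact set $\supp\pi\subseteq I^+$. So the restrictions of $\varphi_0$ and $\psi_0$ to the two projections extend to Lipschitz functions $\bar\varphi$ on $X$ and $\bar\psi$ on $Y$. Letting $y\to y_1$ in \eqref{two} shows that $\psi_0\le\bar\psi$ on $Y$.

By density, $\bar\psi(y)-\bar\varphi(x)\le c(x,y)$ for chronological pairs in $X\times Y$, with equality on $\supp\pi$. For a null pair, Lemma \ref{support}(b) gives
\[
 \bar\psi(y)\le\bar\varphi(x_r)-r^{p/2}<\bar\varphi(x)
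\]
for small $r>0$, because $\bar\varphi$ is Lipschitz. So the inequality holds on all of $X\times Y$, and the compact set $Z$ where it is an equality lies in $I^+$. This is (iv), with $u=\bar\varphi/p$ and $v=-\bar\psi/p$.

\smallskip\noindent\emph{Semiconvexity.}
Extend $\bar\varphi$ to $M$ by $\bar\varphi(x):=\max_{y\in Y}(\bar\psi(y)-c(x,y))$. Every point of $X$ has a chronological maximizer, so $\bar\varphi$ is lower semicontinuous at points of $X$. It follows that, if $x_j\to x\in X$ in $M$ and $y_j$ is a maximizer for $x_j$, then $(x_j,y_j)$ accumulates only on $Z$.

Thus, for $x$ in a neighbourhood of $X$, all maximizing pairs lie in one compact subset of $I^+$. There $\bar\varphi$ is locally a supremum of uniformly semiconvex functions on $M$, so it is locally semiconvex. Finally, $\psi_0\le\bar\psi$ with equality on a dense set, and $c$ is continuous on $I^+$. Hence $\varphi_0=\bar\varphi$ on this neighbourhood.
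\end{proof}

\begin{proof}[Proof of Corollary \ref{heat}]
A convex body is a convex domain in a sufficiently large flat torus. Apply case (C) with $f=1$, $p=\alpha=1$, $T_0=\{0\}$ and $T_1=\{\tau\}$. The cost of the corollary is $1+c/\tau$. By the definition of $\tau_*$, a causal coupling exists exactly when $\tau\ge\tau_*$, and the pair is strictly timelike exactly when $\tau>\tau_*$. Both assertions now follow from Theorem \ref{main}.
\end{proof}

\end{document}
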